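\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Spreading Code Games with Widely-Linear Receivers: A Two-Rotation Proof that Only Optimal Fixed Points are Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential minimum mean square error signature update is considered for a synchronous code division multiple access uplink with widely-linear detection, white noise and fixed positive received powers. The main result of Buzzi, Poor and Zappone is that this update converges, and that its stable fixed points are the global minimizers of the total mean square error. A simpler, self-contained proof is given, for any number of users and any power profile. At a suboptimal fixed point, one user and the other users of its eigenspace are rotated in opposite directions in a plane. This brings two eigenvalues of the data covariance matrix closer together and changes nothing else. The resulting exact identity replaces the null-space constructions, second-order expansions and majorization arguments of earlier proofs.
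\end{abstract}

\section{Introduction, motivation and summary of contributions}

Letting each user of a code division multiple access (CDMA) network adapt its own spreading code is a well-studied way of reducing multiuser interference. The basic question is whether such selfish adaptation leads to a code set that is best for the network as a whole.

The code sets that maximize the sum-capacity for arbitrary powers are found in \cite{VA} through majorization theory. In \cite{UY}, each user in turn replaces its code with its normalized minimum mean square error (MMSE) filter, and this is shown not to increase the total squared correlation. Reference \cite{Rose} shows how greedy updates can escape from suboptimal fixed points, if necessary through the concerted action of a whole class of users. The paper \cite{AA} proves that the suboptimal fixed points of the MMSE update are unstable, and that a noisy update reaches the optimum with probability one. Buzzi, Poor and Zappone \cite{BPZ} carry this theory over to complex codes of length $N$ with widely-linear (WL) receivers, for which up to $2N$ users can be free of interference.

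The heart of these results is that the total squared correlation has no local minima other than the global ones. In frame theory this is the theorem of Benedetto and Fickus \cite{BF} for equal powers, and of Casazza \emph{et al.} \cite{CFKLT} for arbitrary powers. Strictly convex costs are treated in \cite{MRS}, and streamlined proofs for equal powers are given in \cite{Ambrus,MNSV}. The shortest route that we know for arbitrary powers has three steps. First, a linear dependence among the signatures of an eigenspace is turned into a perturbation, whose effect is found by a second-order expansion. Next, the classes thereby shown to be independent are shown to consist of orthogonal vectors. Finally, the powers are sorted to identify those users. The proof in \cite{BPZ} uses a second perturbation lemma as well, and refers to \cite{AA} for the conclusion.

This paper is based on a different observation. At a fixed point, the users who interfere with a given user behave, when rotated together, like \emph{one} user with the same signature as that user. The problem thus reduces to two collinear users in a plane, who are simply turned apart (Lemma~\ref{lem:transfer}). It follows at once that, at a local minimum, the eigenvalue of each user is the larger of its own power and the least eigenvalue. A trace identity then determines the spectrum. No linear dependence has to be found, nothing is expanded, and the powers are never sorted. The same computation covers the total squared correlation, the total MMSE and the sum-capacity.

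The idea of moving a whole class at once goes back to \cite{Rose}, and that of concluding from the uniqueness of the spectrum is found in \cite{CFKLT,MRS}. The remaining steps, concerning the dynamics, follow known lines; they are credited where they occur and proved in full. The energy-efficiency games of \cite{BPZ} are a separate application and are not treated here.

The paper is organized as follows. Section II sets up the model. Section III states and proves the theorem, with the new argument in Section III-D, and Section IV concludes. The convergence argument in \cite{BPZ} controls only the cost; the Appendix adds an elementary proof that the signatures themselves converge.

\section{System model and signature update}

Consider a synchronous single-cell uplink with $K$ users and processing gain $N$. User $k$ has transmit power $p_k$, channel gain $h_ke^{\mathrm{j}\varphi_k}$ and a unit-norm code $s_k\in\mathbb{C}^N$. The noise has covariance $\nu I$. We assume throughout that $\nu>0$ and $w_k=2p_kh_k^2>0$, and we put $d=2N$. A WL receiver processes the data together with their conjugates, and so sees the augmented signatures
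\[
s_{k,a}=\frac{1}{\sqrt2}\begin{bmatrix}e^{\mathrm{j}\varphi_k}s_k\\ e^{-\mathrm{j}\varphi_k}s_k^*\end{bmatrix}=Tx_k,
\qquad
T=\frac1{\sqrt2}\begin{bmatrix}I&\mathrm{j}I\\ I&-\mathrm{j}I\end{bmatrix},
\qquad
x_k=\begin{bmatrix}\Re(e^{\mathrm{j}\varphi_k}s_k)\\ \Im(e^{\mathrm{j}\varphi_k}s_k)\end{bmatrix}.
\]
Since $T$ is unitary, we may work with the $x_k$, which are arbitrary unit vectors of $\mathbb{R}^d$. The signature sets $X=(x_1,\ldots,x_K)$ form a compact space $\cX$, with distance $\|X-Y\|=\max_k\|x_k-y_k\|$. Let
\[
R=\sum_{k=1}^K w_kx_kx_k^T,\qquad A_k=\nu I+\sum_{i\ne k}w_ix_ix_i^T .
\]
The augmented data have covariance $T(R+\nu I)T^H$. In real coordinates, the WL MMSE filter of user $k$ is therefore a positive multiple of $(R+\nu I)^{-1}x_k$. Now $(R+\nu I)A_k^{-1}x_k=(1+\gamma_k)x_k$, where $\gamma_k=w_kx_k^TA_k^{-1}x_k$ is the signal-to-interference-plus-noise ratio (SINR). Hence the algorithm of \cite{BPZ} reads
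\begin{equation}\label{eq:it}
x_k\ \leftarrow\ \frac{A_k^{-1}x_k}{\|A_k^{-1}x_k\|},\qquad k=1,\ldots,K\ \text{ in turn},
\end{equation}
with $A_k$ computed from the current signatures. One sweep is a continuous map $\Phi:\cX\to\cX$, and we write $X_n=\Phi^n(X_0)$.

The three performance measures of \cite{BPZ} are equivalent to the costs
\begin{equation}\label{eq:costs}
F_f=\tr f(R),\qquad f(t)=t^2,\quad f(t)=\frac{\nu}{\nu+t},\quad\text{or}\quad f(t)=-\log(1+t/\nu).
\end{equation}
The first, denoted by $F=\tr R^2$, is four times the WL total weighted squared correlation. The second is the total MMSE plus the constant $d-K$, and the third is minus the sum-capacity. In each case $f$ is smooth and $f'$ is strictly increasing.

Finally, define
\begin{equation}\label{eq:mu}
\mu_k=x_k^TRx_k=w_k+\sum_{i\ne k}w_i(x_i^Tx_k)^2 .
\end{equation}
Thus $\mu_k\ge w_k$, with equality exactly when $x_k$ is orthogonal to all the other signatures.

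\section{Convergence, optimality and stability of the signature update}

We first describe the sets that will turn out to be optimal. The continuous function
\[
\psi(t)=\sum_{k=1}^K\min\{1,w_k/t\},\qquad t>0,
\]
equals $K$ for $t\le\min_kw_k$ and then decreases strictly to zero. If $K>d$, let $\lambda^*$ be the unique solution of $\psi(t)=d$. If $K\le d$, let $\lambda^*=0$. Put
\[
\cO=\bigl\{X\in\cX:\ Rx_k=\max\{w_k,\lambda^*\}\,x_k\ \text{ for all }k\bigr\}.
\]
For $K\le d$ these are the orthonormal sets, by (\ref{eq:mu}).

\begin{theorem}\label{thm}
For all $N$ and $K$, and all positive $w_1,\ldots,w_K$ and $\nu$, the following hold.
\begin{itemize}
\item[(a)] From every starting set, iterations (\ref{eq:it}) converge to a fixed point, and $F$ does not increase along the way.
\item[(b)] The limiting signatures have the same span as the initial ones. If the initial signatures are linearly independent, which requires $K\le2N$, the limiting ones are orthonormal.
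\item[(c)] $X$ is a fixed point if and only if every $x_k$ is an eigenvector of $R$. In that case, let $\lambda_1,\ldots,\lambda_L$ be the distinct positive eigenvalues of $R$, with multiplicities $d_1,\ldots,d_L$. The classes $J_\ell=\{k:Rx_k=\lambda_\ell x_k\}$ partition the users, signatures in different classes are orthogonal, and $\lambda_\ell=d_\ell^{-1}\sum_{k\in J_\ell}w_k$.
\item[(d)] For each cost in (\ref{eq:costs}), the local minimizers and the global minimizers are exactly the points of $\cO$. The spectrum of $R$ is the same at all these points.
\item[(e)] The set $\cO$ is asymptotically stable, and every fixed point outside $\cO$ is unstable.
\item[(f)] Suppose that, after sweep $n$, each signature is independently replaced with a unit vector drawn uniformly from those within distance $\epsilon_n$ of it. There is a deterministic sequence of positive radii $\epsilon_n\to0$, all smaller than any prescribed positive bound, such that from every starting set the distance to $\cO$ tends to zero with probability one.
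\end{itemize}
\end{theorem}

A common rotation of all signatures preserves $\cO$. The uniqueness of the stable fixed point asserted in \cite{BPZ} is therefore to be understood as in (d) and (e).

\subsection{Convergence of iterations (\ref{eq:it})}

Let one step replace $x=x_k$ with $x'$. Then $A_kx'=\rho x$, where $\rho=\|A_kx'\|\ge\nu$. Using $x^TA_kx'=\rho$ and $x'^TA_kx'=\rho\,x^Tx'$, we get
\[
x^TA_kx-x'^TA_kx'=(x-x')^T(A_k+\rho I)(x-x')\ge2\nu\|x-x'\|^2 .
\]
As a function of the unit vector $x_k$, the cost $F$ equals $2w_kx_k^TA_kx_k$ plus a constant. Each signature changes once in a sweep, so
\begin{equation}\label{eq:descent}
F(X)-F(\Phi(X))\ge c\,\|X-\Phi(X)\|^2,\qquad c=4\nu\min_kw_k .
\end{equation}
Thus $F(X_n)$ decreases to a limit and $\|X_n-\Phi(X_n)\|\to0$. By continuity, every limit point of $(X_n)$ is a fixed point. The Appendix shows that there is only one limit point, which completes (a); no other argument depends on this.

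\subsection{Orthogonality of the limiting signatures for $K\le2N$}

We use the determinant argument of \cite{UY}. Let $U$ be the span of the initial signatures. While all signatures lie in $U$, each $A_k$ maps $U$ onto itself. The signatures therefore stay in $U$, and we restrict all operators to $U$. Let $0\le z_1\le z_2\le\cdots$ be the eigenvalues of $R-w_kx_kx_k^T$, and let $\xi_i$ be the coordinates of $x_k$ in a corresponding orthonormal eigenbasis. Then
\[
\det(R|_U)=\prod_iz_i+w_k\sum_ia_i\xi_i^2,\qquad a_i=\prod_{j\ne i}z_j,\qquad a_1\ge a_2\ge\cdots .
\]
The update multiplies $\xi_i^2$ by $\rho^2/(z_i+\nu)^2$, which is nonincreasing in $i$, and it preserves $\sum_i\xi_i^2$. It thus moves weight from a final segment of the indices to an initial segment, where the $a_i$ are at least as large. So $\det(R|_U)$ never falls below its positive initial value, and every limit point spans $U$.

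If $\dim U=K$, a limit point has independent signatures. Being a fixed point, it has each $x_k$ as an eigenvector of $A_k$, so $\sum_{i\ne k}w_i(x_i^Tx_k)x_i$ is a multiple of $x_k$. Independence forces $x_i^Tx_k=0$ for $i\neq k$. This proves (b).

\subsection{Structure of the fixed points}

A sweep fixes $X$ exactly when each step does, that is, when each $x_k$ is an eigenvector of $A_k$, or equivalently of $R$. Its eigenvalue for $R$ is then $\mu_k>0$. Distinct eigenspaces are orthogonal, so the orthogonal projector $P_\ell$ onto the eigenspace of $\lambda_\ell$ satisfies
\begin{equation}\label{eq:class}
\sum_{k\in J_\ell}w_kx_kx_k^T=RP_\ell=\lambda_\ell P_\ell .
\end{equation}
Taking traces gives $W_\ell=d_\ell\lambda_\ell$, where $W_\ell=\sum_{k\in J_\ell}w_k$. This standard argument \cite{AA,BF} proves (c). When the signatures span $\mathbb{R}^d$, the $\lambda_\ell$ are all the eigenvalues, and grouping any orthonormal eigenbasis by eigenvalue gives the statement of \cite[Theorem 1]{BPZ}.

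In particular, the numbers $\mu_k$ determine the spectrum at a fixed point, and
\begin{equation}\label{eq:trace}
\sum_{k=1}^K\frac{w_k}{\mu_k}=\operatorname{rank}R,\qquad F=\sum_\ell\frac{W_\ell^2}{d_\ell}.
\end{equation}
Let $\cV$ be the finite set of values of the last sum, over all partitions of the users and all $d_\ell\in\{1,\ldots,d\}$. It contains the value of $F$ at every fixed point.

\subsection{Every local minimum is global}

\begin{lemma}\label{lem:transfer}
Let $X$ be a fixed point, and let $\lambda$ be the least eigenvalue of $R$, with unit eigenvector $q$. Suppose that $\mu_k>\max\{w_k,\lambda\}$ for some $k$. Then there are signature sets arbitrarily close to $X$ whose matrix is
\begin{equation}\label{eq:transfer}
R'=R-\delta\,x_kx_k^T+\delta\,qq^T,\qquad\text{with }0<\delta<\mu_k-\lambda .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $x,w,\mu$ for $x_k,w_k,\mu_k$, and let $P$ project onto the eigenspace of $\mu$. This eigenspace is orthogonal to $q$. By (\ref{eq:class}), the other users of the class of $k$ contribute to $R$ the matrix
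\[
(\mu-w)\,xx^T+\mu\,(P-xx^T).
\]
The second term vanishes on $x$ and $q$, so it is unchanged by any rotation of their plane (extended by the identity on the orthogonal complement).

Rotate user $k$ in this plane by an angle $\alpha$, and the rest of its class by $-\beta$. With $u_\theta=x\cos\theta+q\sin\theta$, the only effect on $R$ is to replace $\mu\,xx^T$ with
\begin{equation}\label{eq:two}
w\,u_\alpha u_\alpha^T+(\mu-w)\,u_{-\beta}u_{-\beta}^T .
\end{equation}
Since $w$ and $\mu-w$ are positive, there are arbitrarily small $\alpha,\beta>0$ with
\[
w\sin2\alpha=(\mu-w)\sin2\beta .
\]
The cross terms in (\ref{eq:two}) then cancel. What remains is $(\mu-\delta)xx^T+\delta qq^T$, where $\delta=w\sin^2\alpha+(\mu-w)\sin^2\beta$ is positive and arbitrarily small.
\end{IEEEproof}

We can now prove (d). Let $X$ be a local minimizer of $F_f$. The gradient of $F_f$ with respect to $x_k$ is $2w_kf'(R)x_k$, and it must be parallel to $x_k$. Since $f'$ is injective, $f'(R)$ and $R$ have the same eigenspaces, so $X$ is a fixed point. The change (\ref{eq:transfer}) would replace the eigenvalues $\mu_k,\lambda$ with $\mu_k-\delta,\lambda+\delta$, lowering $F_f$ by strict convexity. Since $\mu_k\ge\max\{w_k,\lambda\}$ always holds, we conclude that
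\[
\mu_k=\max\{w_k,\lambda\}\qquad\text{for every }k .
\]
If $\lambda=0$, the signatures are orthonormal by (\ref{eq:mu}), so $K\le d$ and $X\in\cO$. If $\lambda>0$, then (\ref{eq:trace}) reads $\psi(\lambda)=d$. For $K>d$ this says that $\lambda=\lambda^*$. For $K\le d$ it forces every term of $\psi(\lambda)$ to equal one, so that $\mu_k=w_k$. In all cases $X\in\cO$.

Conversely, all points of $\cO$ are fixed points with the same $\mu_k$. They therefore have the same spectrum and the same cost. A global minimizer exists by compactness, and it lies in $\cO$ by what was just shown. Hence every point of $\cO$ is a global minimizer, and (d) is proved.

\subsection{Stability and the noisy iteration}

The passage from (d) to (e) and (f) follows the approach of \cite{AA}. Let $F^*=\min F$, and let $\kappa>0$ be the least distance between distinct elements of $\cV$. By Section III-A, the cost along every orbit decreases to an element of $\cV$.

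For $0<\eta<\kappa$, put $B_\eta=\{F\le F^*+\eta\}$. These sets are neighborhoods of $\cO$, and by compactness every neighborhood of $\cO$ contains one of them. An orbit starting in $B_\eta$ stays there, and its cost tends to $F^*$. Thus $\cO$ is asymptotically stable. If $X\notin\cO$ is a fixed point, (d) gives points $Y$ arbitrarily close to $X$ with $F(Y)<F(X)$. The limiting cost from any such $Y$ is at most $F(X)-\kappa$, so its orbit leaves the neighborhood $\{F>F(X)-\kappa/2\}$ of $X$ for good. This proves (e).

For (f), fix $0<\eta<\kappa$. All fixed points in $B_\eta$ are optimal, so (\ref{eq:descent}) gives $F\circ\Phi<F^*+\eta$ on the compact set $B_\eta$. Hence noisy sweeps of sufficiently small radius cannot leave $B_\eta$. Fix any such radius $\epsilon>0$.

If $F(X)\ge F^*+\eta$, there is a $Y$ with $\|Y-\Phi(X)\|<\epsilon$ and $F(Y)<F(X)$: take $Y=\Phi(X)$ if $X$ is not fixed, and use (d) otherwise. Both inequalities persist, with a margin, on a neighborhood of the pair $(X,Y)$. By compactness there are $a,p>0$ such that, from every such $X$, a noisy sweep lowers $F$ by at least $a$ with probability at least $p$. Choose an integer $m$ with $ma>\max F-F^*$. From any state, the probability of being outside $B_\eta$ after $mr$ sweeps is then at most $(1-p^m)^r$.

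Now take $\eta_i\downarrow0$, with corresponding radii that decrease to zero and lie below the prescribed bound. Use the $i$-th radius for enough sweeps that the probability of ending this stage outside $B_{\eta_i}$ is at most $2^{-i}$. By the Borel--Cantelli lemma, almost surely stage $i$ ends in $B_{\eta_i}$ for all large $i$. Later sweeps have smaller radii and cannot leave that set. So $F\to F^*$ almost surely, which proves (f).

\subsection{Oversized users, equilibria and sum-capacity}

The other properties of the optimum discussed in \cite{BPZ} can be read off from $\cO$. For $K>d$, user $k$ is called oversized \cite{VA} if
\[
w_k\bigl(d-\#\{i:w_i\ge w_k\}\bigr)>\sum_{i:\,w_i<w_k}w_i .
\]
This says that $\psi(w_k)<d$, that is, $w_k>\lambda^*$. On $\cO$ these users have $\mu_k=w_k$ and suffer no interference. The others form one class, whose covariance is $\lambda^*$ times a projector by (\ref{eq:class}); they are generalized Welch-bound-equality sequences. For any $K$, the SINRs on $\cO$ are $\gamma_k=w_k/(\nu+\max\{\lambda^*-w_k,0\})$.

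Since $\det(R+\nu I)=(1+\gamma_k)\det A_k$, a user who could raise its own SINR by changing its signature would raise the sum-capacity. Every point of $\cO$ is therefore a Nash equilibrium.

Lastly, the proofs of (c) and (d) apply to unit vectors of $\mathbb{C}^{d}$, with conjugate transposes, and give the same spectrum. For the same $w_k$ and $\nu$, WL detection with codes of length $N$ thus attains the sum-capacity of linear detection with complex codes of length $2N$.

\section{Conclusions}

The optimality of the stable fixed points of the WL MMSE signature update has been reduced to one planar identity. Whenever a user at a fixed point suffers interference and lies above the least eigenvalue, two opposite rotations move power from its direction to a least loaded one. The fixed points where no user is in this position share one spectrum. They simultaneously optimize the total squared correlation, the total MMSE and the sum-capacity.

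\appendix[Convergence of the signatures themselves]

We use the finite-length argument of {\L}ojasiewicz, in the discrete form of \cite{AMA}. The gradient inequality it needs is proved directly, as an approximate version of (\ref{eq:trace}). Cutting the spectrum at a gap is borrowed from \cite{CFM}, and the exponent is familiar from the study of moment maps \cite{Neeman}. Implied constants depend only on $d$, $K$, $\nu$ and the $w_k$.

\begin{lemma}\label{lem:loj}
For $X\in\cX$, define $g\ge0$ by $g^2=\sum_kw_k\|Rx_k-\mu_kx_k\|^2$. Then $F(X)$ is within $O(g^{4/3})$ of $\cV$.
\end{lemma}

\begin{IEEEproof}
Put $h=g^{2/3}$. The case $h=0$ is (\ref{eq:trace}), and $F$ is bounded, so we may assume $0<h<\min_kw_k$. Let $r_i$ be the eigenvalues of $R$, with orthonormal eigenvectors $q_i$, and let $\pi_{ki}=w_k(q_i^Tx_k)^2$. Then
\[
\sum_i\pi_{ki}=w_k,\qquad\sum_k\pi_{ki}=r_i,\qquad\sum_{k,i}\pi_{ki}(r_i-\mu_k)^2=h^3 .
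\]
Place the $d+K$ numbers $r_i$ and $\mu_k$ on the real line, and cut at every gap longer than $h$. The resulting clusters have diameter $O(h)$. If $\sum'$ runs over the pairs with $\mu_k$ and $r_i$ in different clusters, then
\[
{\sum}'\pi_{ki}\le h,\qquad{\sum}'\pi_{ki}|r_i-\mu_k|\le h^2 .
\]
Let $W_\ell$ be the sum of the $w_k$ with $\mu_k$ in cluster $\ell$, and let $e_\ell$ be $W_\ell$ minus the sum of the $r_i$ in that cluster. Only the pairs in $\sum'$ contribute to $e_\ell$, so $|e_\ell|\le h<\min_kw_k$. In particular, each cluster contains some number $d_\ell\ge1$ of eigenvalues. Let $m_\ell$ be their mean, which is within $O(h)$ of every member of the cluster. Then
\[
\sum_\ell m_\ell e_\ell={\sum}'\pi_{ki}\bigl(\mu_k-r_i+O(h)\bigr)=O(h^2).
\]
Also $F-\sum_\ell d_\ell m_\ell^2=O(h^2)$, since this is the sum of the squared deviations of the $r_i$ from their cluster means. As $W_\ell=d_\ell m_\ell+e_\ell$, we obtain
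\[
\sum_\ell\frac{W_\ell^2}{d_\ell}=\sum_\ell\Bigl(d_\ell m_\ell^2+2m_\ell e_\ell+\frac{e_\ell^2}{d_\ell}\Bigr)=F+O(h^2).
\]
Clusters without users contribute zero to the left side, which therefore belongs to $\cV$.
\end{IEEEproof}

Let $\tau_n=\|X_{n+1}-X_n\|$ and $D_n=F(X_n)-\lim_mF(X_m)$. No signature moves by more than $\tau_n$ in the sweep from $X_n$. The relation $A_kx'=\rho x$ of Section III-A therefore shows that, at $X_n$, the vector $Rx_k$ is within $O(\tau_n)$ of a multiple of $x_k$. The nearest multiple is $\mu_kx_k$, so $g(X_n)=O(\tau_n)$.

Once $D_n<\kappa/2$, the limiting cost is the element of $\cV$ nearest to $F(X_n)$, and Lemma~\ref{lem:loj} gives $D_n^{3/4}\le C\tau_n$ for a constant $C$. If some $D_n$ vanishes, the orbit is constant from then on by (\ref{eq:descent}). Otherwise, concavity of $t^{1/4}$ and (\ref{eq:descent}) give, for all large $n$,
\[
D_n^{1/4}-D_{n+1}^{1/4}\ \ge\ \frac{D_n-D_{n+1}}{4D_n^{3/4}}\ \ge\ \frac{c}{4C}\,\tau_n .
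\]
Hence $\sum_n\tau_n<\infty$ and $(X_n)$ converges, which completes (a). If $F(X_0)-F^*<\kappa/2$, the estimate applies from $n=0$, and the whole orbit has length $O((F(X_0)-F^*)^{1/4})$. So each individual point of $\cO$ is also stable in the sense of Lyapunov.

\end{document}
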